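# Minimax Performance Guarantees for Maximum Entropy Density Estimation via Soft Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove performance guarantees for regularized maximum entropy density estimation in which the typical deviation of the feature averages is replaced by a soft minimum of the deviation over random splits of the sample. The guarantees hold for every symmetric convex potential, every default estimate and every target distribution. For $m$ samples, binary features of VC-dimension $d$, and weight vectors of $\ell_1$ norm $B$, the excess log loss drops from $B\sqrt{d/m}$ to $\sqrt d\,B^{2d/(2d+1)}m^{-(d+1)/(2d+1)}$. We show that this rate is minimax optimal up to a universal constant, jointly in $B$, $d$ and $m$, and we also determine the optimal rate for threshold features. Ordinary $\ell_1$-regularized maxent attains these rates in squared Hellinger distance. In log loss they are attained by an average of sequential predictions, and by no estimator that returns a Gibbs distribution. The main tool is a bound on the normalizer of normalized maximum likelihood in terms of the number of low-discrepancy colorings.

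**Keywords:** maximum entropy, density estimation, regularization, minimax rates, discrepancy

## 1. Introduction

Maximum entropy (maxent) density estimation fits a distribution by requiring the expectations of a feature vector $\mathbf f$ to be near their empirical averages. Dudík, Phillips, and Schapire (2007) measured nearness by a convex potential $\mathrm U$, which amounts to regularizing the empirical log loss by the conjugate $\mathrm U^*$. For a symmetric potential, their general guarantee (their Lemma 3 and Theorem 4) says that the solution $\hat\lambda$ satisfies

$$\mathrm L_\pi(\hat\lambda)\le \mathrm L_\pi(\lambda^\star)+2\mathrm U^*(\lambda^\star)+2\mathrm U(\tilde\pi[\mathbf f]-\pi[\mathbf f]) \tag{1}$$

for every weight vector $\lambda^\star$. Here $\pi$ is the target, $\tilde\pi$ is the empirical distribution of $m$ samples, and $\mathrm L_\pi$ is the true log loss.

For $\ell_1$ regularization, $\mathrm U$ is the indicator of a box, and the box must contain the deviation $\tilde\pi[\mathbf f]-\pi[\mathbf f]$ with high probability. When $\|\lambda^\star\|_1\le B$, the resulting excess loss is of order $B\sqrt{(\ln n)/m}$ for $n$ bounded features, and $B\sqrt{d\ln(m^2/d)/m}$ for binary features of VC-dimension $d$.

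In this work we replace the last term of (1) by a sum of terms of the form $-\frac1m\ln \mathrm E\,e^{-(\text{potential})}$, one for each dyadic sample size. We call these soft discrepancies. They are governed by the unusually small deviations. In particular, a region that contains the deviation only with probability $e^{-s}$ can still be used, at a cost of $s/m$. As in (1), nothing is assumed about the target, and $\mathrm L_\pi(\lambda^\star)$ has coefficient one.

For features of VC-dimension $d$, we obtain excess log loss of order

$$\varepsilon_d(B,m)=\sqrt d\;B^{\frac{2d}{2d+1}}\,m^{-\frac{d+1}{2d+1}}=B\sqrt{\frac dm}\cdot\big(B\sqrt m\big)^{-\frac1{2d+1}} \tag{2}$$

both in expectation and with high probability, without knowledge of $B$. For threshold features on $k\le B\sqrt m$ variables, which are used in species distribution modeling, the rate is $(kB^2/m^2)^{1/3}$.

We then prove three converses. Both rates are optimal up to universal constants. Estimators that return a Gibbs distribution cannot improve on $m^{-1/2}$ in log loss by more than a logarithm. Finally, for every bounded symmetric convex family, soft discrepancy determines the optimal sequential guarantee up to a logarithmic factor.

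The results have two limitations. The estimators in the log loss guarantee involve sums over all samples of size $m$, and we make no claim about their running time. (The guarantee in Rényi divergence applies to the usual convex program.) Also, soft discrepancy is a worst case over sample points, so our bounds do not contain the variance-dependent consequences of (1).

### 1.1 Previous Work

Altun and Smola (2006) and Cortes et al. (2015) give maxent guarantees in terms of Rademacher complexity. These remove the logarithm from the VC bound and leave $B\sqrt{d/m}$. Barron et al. (2008) obtain rates of order $B\sqrt{(\ln n)/m}$ in Rényi divergence. Kakade et al. (2010) obtain faster rates under sparsity and eigenvalue conditions. Mourtada and Gaïffas (2022) obtain fast rates for misspecified parametric models by predicting outside the model.

The exponent of $m$ in (2) is the one suggested by the entropy of convex hulls of VC classes (van der Vaart and Wellner, 1996, Theorem 2.6.9). Blanchard, Lugosi, and Vayatis (2003) used this entropy to analyze boosting. General routes from entropy to fast rates are given by Grünwald and Mehta (2019) and, for misspecified log loss, by Vijaykumar (2021). These analyses treat the range of the loss as a constant or pay for it linearly. In maxent the range is of order $B$, and rescaling leads to bounds of the form $C_dB\,m^{-(d+1)/(2d+1)}$. We therefore do not claim the exponent of $m$ alone as new. To our knowledge, the soft discrepancy bound, its converse, and the optimal joint dependence on $B$, $d$ and $m$ are new. The rates for threshold features have counterparts in regression (Mammen and van de Geer, 1997; Tsybakov, 2003).

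We borrow several tools. Normalized maximum likelihood is due to Shtarkov (1987); see Grünwald (2007) for its penalized form, and Mourtada (2023) for its geometry in Gaussian location models. Partial coloring and the entropy method are due to Beck (1981) and Spencer (1985), and Matoušek (1995) combined them with chaining. Halving a data set along one good coloring is a standard way to build coresets (Karnin and Liberty, 2019). Our argument instead uses the *fraction* of colorings that are good. Other borrowed arguments are credited where they appear.

## 2. Preliminaries

The sample space $\mathcal X$ is finite, and $\mathbf f:\mathcal X\to\mathbb R^n$ is the feature vector. The samples $x_1,\dots,x_m$ are drawn independently from $\pi$, and $m\ge 8$. We write $r[g]$ for the expectation of $g$ under $r$. Given a default estimate $q_0$, the Gibbs distributions are

$$q_\lambda(x)=q_0(x)e^{\lambda\cdot\mathbf f(x)}/Z_\lambda .$$

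The default used for estimation is assumed positive. For a sequence $z$ of points, put $q_\lambda(z)=\prod_i q_\lambda(z_i)$. The log loss is $\mathrm L_r(p)=-r[\ln p]$, and $\mathrm L_r(\lambda)$ means $\mathrm L_r(q_\lambda)$.

Besides the relative entropy $\mathrm D$, we use the Rényi divergences and the squared Hellinger distance:

$$\mathrm D_{1-\theta}(\pi\,\|\,p)=-\tfrac1\theta\ln\pi\big[(p/\pi)^\theta\big]\quad(0<\theta<1),\qquad \mathrm{Hel}^2(\pi,p)=\sum_x\big(\sqrt{\pi(x)}-\sqrt{p(x)}\big)^2 .$$

They satisfy $\mathrm{Hel}^2\le \mathrm D_{1/2}\le \mathrm D$, and $\mathrm D_{1-\theta}\to\mathrm D$ as $\theta\to0$.

A *potential* is a closed, convex, even function $\mathrm U:\mathbb R^n\to[0,\infty]$ with $\mathrm U(0)=0$. Its conjugate is $\mathrm U^*(\lambda)=\sup_u[\lambda\cdot u-\mathrm U(u)]$. For every $b>0$, Fenchel's inequality gives

$$|\lambda\cdot u|\le b\,\mathrm U^*(\lambda)+b\,\mathrm U(u/b). \tag{3}$$

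The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

## 3. Soft Discrepancy

A *difference* is a vector $\mathbf f(x')-\mathbf f(x)$ with $x,x'\in\mathcal X$. Given differences $\Delta_1,\dots,\Delta_l$, write $\xi_\sigma=\sum_i\sigma_i\Delta_i$. Throughout, $\sigma$ and $\sigma'$ are independent and uniform on $\{-1,1\}^l$.

**Definition 1.** The *soft discrepancy* of a potential $\mathrm U$ at size $l$ and scale $b>0$ is

$$\Gamma_l(b)=\max_{\Delta_1,\dots,\Delta_l}\Big(-\ln \mathrm E\exp\{-2b\,\mathrm U(\xi_\sigma/b)\}\Big).$$

If $\mathrm U$ is the indicator of a set $C_0$, the quantity being maximized is $-\ln\Pr[\xi_\sigma\in bC_0]$. If $\mathrm U$ is a norm, it is at most $2\,\mathrm E\,\mathrm U(\xi_\sigma)$, a Rademacher average. It is also at most $2\min_\sigma \mathrm U(\xi_\sigma)+l\ln2$, which involves the combinatorial discrepancy.

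The following counting form of partial coloring reduces small deviations to near collisions.

**Lemma 2.** *Let $|\cdot|$ be a seminorm. Suppose that for each $1\le l\le k$ there are $t_l\ge0$ and $0\le s_l\le l/16$ such that any $l$ differences satisfy*

$$\Pr\big[|\xi_\sigma-\xi_{\sigma'}|\le 2t_l\big]\ge e^{-s_l}.$$

*Let $\mathcal C(k)$ consist of $k$ and its positive iterates under $l\mapsto\lfloor 3l/4\rfloor$. Then any $k$ differences satisfy*

$$\Pr\Big[|\xi_\sigma|\le\sum_{l\in\mathcal C(k)}t_l\Big]\ge\exp\Big\{-\sum_{l\in\mathcal C(k)}(s_l+3)\Big\}.$$

**Proof.** We use induction on $k$, the empty case being trivial. Let $\epsilon=(\sigma-\sigma')/2$. By Hoeffding's inequality, $\epsilon$ has more than $3k/4$ zeros with probability at most $e^{-k/8}$. Hence, with probability at least

$$e^{-s_k}-e^{-k/8}\ge e^{-s_k}(1-e^{-1/16})\ge e^{-s_k-3},$$

it has at most $\lfloor3k/4\rfloor$ zeros and $|\xi_\epsilon|\le t_k$. Now $\xi_\sigma=\xi_\epsilon+\sum_{i:\epsilon_i=0}\sigma_i\Delta_i$. Given $\epsilon$, the signs in the last sum are independent and uniform. Pad that sum with zero differences to length $\lfloor3k/4\rfloor$ and apply the inductive hypothesis. ∎

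## 4. Regularized Normalized Maximum Likelihood

All our guarantees follow from one property of a penalty function.

**Definition 3.** A function $\Phi:\mathbb R^n\to[0,\infty]$ with $\Phi(0)<\infty$ is *admissible* if, for every default distribution $q_0$ on $\mathcal X$,

$$\sum_{z\in\mathcal X^m}\sup_\lambda e^{-\Phi(\lambda)}q_\lambda(z)\le1 .$$

Increasing $\Phi$ preserves this inequality. If $\Phi_1,\dots,\Phi_k$ are admissible, so is $\min_i\Phi_i+\ln k$.

To construct admissible functions, fix $\mathrm U$ and $q_0$, and put

$$M_a(z)=\sup_\lambda e^{-a\mathrm U^*(\lambda)}q_\lambda(z),\qquad S_l(a)=\sum_{z\in\mathcal X^l}M_a(z).$$

We may assume that $q_0$ is positive, since restricting $\mathcal X$ to its support cannot increase $\Gamma_l$.

The next lemma is the main step. If the two halves of a sequence have nearly equal feature sums, then maxent fitted to the first half is nearly optimal for the whole sequence. Symmetry shows that such sequences carry a definite share of $S_{2l}$.

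**Lemma 4.** *For $a,b>0$ and $l\ge1$, we have $S_{2l}(a+2b)\le e^{\Gamma_l(b)}S_l(a)$.*

**Proof.** For $y,y'\in\mathcal X^l$, let $\xi=\sum_i(\mathbf f(y_i')-\mathbf f(y_i))$ and $\ell_\lambda(y)=\ln(q_\lambda(y)/q_0(y))$. The halves have equal length, so $\ell_\lambda(y')=\ell_\lambda(y)+\lambda\cdot\xi$.

Fix $\eta>0$. Choose $\mu=\mu(y)$ that maximizes $2\ell_\lambda(y)-(a+b)\mathrm U^*(\lambda)$ to within $\eta$; the supremum is finite because $q_\lambda\le1$. Using (3) twice, we obtain for every $\lambda$

$$\begin{aligned}\ell_\lambda(y)+\ell_\lambda(y')-(a+2b)\mathrm U^*(\lambda)&\le 2\ell_\lambda(y)-(a+b)\mathrm U^*(\lambda)+b\mathrm U(\xi/b)\\&\le 2\ell_\mu(y)-(a+b)\mathrm U^*(\mu)+b\mathrm U(\xi/b)+\eta\\&\le \ell_\mu(y)+\ell_\mu(y')-a\mathrm U^*(\mu)+2b\mathrm U(\xi/b)+\eta .\end{aligned}$$

Therefore

$$M_{a+2b}(y,y')\,e^{-2b\mathrm U(\xi/b)}\le e^\eta M_a(y)\,q_{\mu(y)}(y').$$

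Sum over $y'$, then over $y$, and let $\eta\to0$:

$$\sum_{y,y'}M_{a+2b}(y,y')\,e^{-2b\mathrm U(\xi/b)}\le S_l(a). \tag{4}$$

Exchanging $y_i$ with $y_i'$ is a bijection of $\mathcal X^{2l}$. It preserves $M_{a+2b}$ and changes the sign of the $i$-th term of $\xi$. So (4) remains true with $\xi_\sigma$ in place of $\xi$, for each $\sigma$. Average over $\sigma$ and use $\mathrm E\,e^{-2b\mathrm U(\xi_\sigma/b)}\ge e^{-\Gamma_l(b)}$. ∎

**Theorem 5.** *Let $\mathrm U$ be a potential. For each $j\ge0$ with $2^j<m$, let $b_j>0$ be such that $\Gamma_{2^j}(b_j)<\infty$. Then the following function is admissible:*

$$\Phi(\lambda)=\sum_{j:\,2^j<m}\Big[2b_j\mathrm U^*(\lambda)+\Gamma_{2^j}(b_j)\Big]. \tag{5}$$

**Proof.** Since $\ln Z_\lambda\ge\min_{x'}\lambda\cdot\mathbf f(x')$, inequality (3) gives

$$\ln(q_\lambda(x)/q_0(x))\le b_0\mathrm U^*(\lambda)+\Gamma_1(b_0)/2.$$

Hence $S_2(2b_0)\le e^{\Gamma_1(b_0)}$. Let $J$ be the largest index in (5). Applying Lemma 4 with $l=2,4,\dots,2^J$ yields

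$$\ln S_{2^{J+1}}\Big(2\sum_jb_j\Big)\le\sum_j\Gamma_{2^j}(b_j).$$

Finally, $m\le2^{J+1}$, and $S_l(a)$ is non-decreasing in $l$ because $\sum_xM_a(z,x)\ge M_a(z)$. ∎

## 5. Bounding the True Loss

Let $\Phi$ be admissible, and let $P$ be the distribution on $\mathcal X^m$ proportional to $\sup_\lambda e^{-\Phi(\lambda)}q_\lambda(z)$. For a shorter sequence $y$, let $P(y)$ be the probability of beginning with $y$. Admissibility and marginalization give

$$P(y)\ge e^{-\Phi(\lambda)}q_\lambda(y)\quad\text{for all }\lambda\text{ and all }y\text{ of length at most }m. \tag{6}$$

Thus, on every sequence, the predictions $P(\cdot\mid x_1,\dots,x_{t-1})$ have cumulative log loss at most that of $q_\lambda$ plus $\Phi(\lambda)$. We now convert this into our main guarantee. Let $\kappa(\lambda)=\max_x\ln(q_\lambda(x)/q_0(x))$, which is at most $\|\lambda\|_1$ for features in $[0,1]$.

**Theorem 6.** *Let $\Phi$ be given by (5), or be any other admissible function. There are estimators $\bar p$ and $\hat p$, defined from $\Phi$, $\mathbf f$ and $q_0$, with the following properties for every target $\pi$. For every $\lambda^\star$,*

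$$\mathrm E\,\mathrm L_\pi(\bar p)\le \mathrm L_\pi(\lambda^\star)+\frac{\Phi(\lambda^\star)}m . \tag{7}$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$, for every $\lambda^\star$,*

$$\mathrm L_\pi(\hat p)\le \mathrm L_\pi(\lambda^\star)+\frac{2\Phi(\lambda^\star)+2+12(\kappa(\lambda^\star)+\ln m)\ln(1/\delta)}m . \tag{8}$$

The first part uses the averaging argument found in Yang and Barron (1999). The second adapts the shifted loss of van der Hoeven, Zhivotovskiy, and Cesa-Bianchi (2023).

**Proof.** Take $\bar p=\frac1m\sum_tP(\cdot\mid x_1,\dots,x_{t-1})$. By convexity, $m\,\mathrm E\,\mathrm L_\pi(\bar p)\le-\mathrm E\ln P(x_1,\dots,x_m)$. So (7) follows from (6).

*Construction of $\hat p$.* Write $[t]=\{1,\dots,t\}$, and let $x_I$ be the subsequence indexed by $I$. Starting from $W_0=1$, define recursively

$$p_t'(x)=\frac{2^{1-t}}{W_{t-1}}\sum_{I\subseteq[t-1]}P(x_I,x)\prod_{i\in[t-1]\setminus I}p_i(x_i),\qquad p_t=\Big(1-\frac1m\Big)p_t'+\frac{q_0}m,$$

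$$W_t=2^{-t}\sum_{I\subseteq[t]}P(x_I)\prod_{i\in[t]\setminus I}p_i(x_i).$$

Each $p_t$ is a distribution determined by $x_1,\dots,x_{t-1}$. Let $\hat p=\frac1m\sum_tp_t$.

*A bound on every sequence.* Splitting the sum for $W_t$ according to whether $t\in I$ gives

$$\frac{W_t}{W_{t-1}}=\frac{p_t'(x_t)+p_t(x_t)}2\le\Big(1+\frac1{2(m-1)}\Big)p_t(x_t).$$

Hence $W_m\le e\prod_tp_t(x_t)$. On the other hand, applying (6) to each $x_I$ gives

$$W_m\ge e^{-\Phi(\lambda^\star)}\prod_t\frac{q_{\lambda^\star}(x_t)+p_t(x_t)}2 .$$

Put $h_t=\frac12\ln(q_{\lambda^\star}/p_t)$ and $Y_t=\ln\frac{1+e^{2h_t}}2=h_t+\ln\cosh h_t$. The two bounds on $W_m$ imply

$$\sum_tY_t(x_t)\le\Phi(\lambda^\star)+1. \tag{9}$$

*Concentration.* Let $K=\kappa(\lambda^\star)+\ln m\ge2$ and $\theta=1/(6K)$. We have

$$h_t\le K/2,\qquad |Y_t|\le2|h_t|,\qquad Y_t\ge-\ln2,\qquad \ln\cosh h\ge\tfrac13\min\{h^2,|h|\}.$$

Checking the cases $|h_t|\le1$, $h_t>1$ and $h_t<-1$ (where $Y_t\le0$) shows that $\theta Y_t^2\le\ln\cosh h_t$. Since $e^{-u}\le1-u+u^2$ for $u\ge-1$, it follows that $e^{-\theta Y_t}\le1-\theta h_t$. Thus $\pi[e^{-\theta Y_t}]\le e^{-\theta\pi[h_t]}$, and successive conditioning gives

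$$\mathrm E\exp\Big\{\theta\sum_t\big(\pi[h_t]-Y_t(x_t)\big)\Big\}\le1 .$$

By Markov's inequality and (9), with probability at least $1-\delta$,

$$\sum_t\pi[h_t]\le\Phi(\lambda^\star)+1+6K\ln(1/\delta).$$

By convexity, $\mathrm L_\pi(\hat p)-\mathrm L_\pi(\lambda^\star)\le\frac2m\sum_t\pi[h_t]$. This proves (8) for a fixed $\lambda^\star$. The right side of (8) is deterministic, so passing to its infimum along a decreasing sequence proves it for all $\lambda^\star$ at once. ∎

*Remark.* When $\sum_jb_j=m$, inequality (7) reads

$$\mathrm E\,\mathrm L_\pi(\bar p)\le \mathrm L_\pi(\lambda^\star)+2\mathrm U^*(\lambda^\star)+\frac1m\sum_j\Gamma_{2^j}(b_j).$$

The first two terms are those of (1). By Jensen's inequality, the third is at most a weighted average of the worst-case values of $2\,\mathrm E\,\mathrm U(\xi_\sigma/b_j)$. For $b_j\propto2^{j/2}$, the vectors $\xi_\sigma/b_j$ have the same order $m^{-1/2}$ as the deviation in (1). The improvement is the gap in Jensen's inequality.

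Admissibility holds for all defaults, including those that depend on $\pi$. This gives a guarantee for maxent itself, by a tilting argument in the style of Zhang (2006) and Grünwald and Mehta (2019).

**Theorem 7.** *Let $\Phi$ be admissible, let $0<\theta<1$, and let $\hat\lambda$ minimize $\mathrm L_{\tilde\pi}(\lambda)+\Phi(\theta\lambda)/(\theta m)$. Then for every $\pi$ and $\lambda^\star$,*

$$\mathrm E\,\mathrm D_{1-\theta}(\pi\,\|\,q_{\hat\lambda})\le \mathrm D(\pi\,\|\,q_{\lambda^\star})+\frac{\Phi(\theta\lambda^\star)}{\theta m}.$$

**Proof.** The distribution proportional to $\pi^{1-\theta}q_\lambda^\theta$ is the Gibbs distribution with weights $\theta\lambda$ and default proportional to $\pi^{1-\theta}q_0^\theta$. Its ratio to $\pi$ is $(q_\lambda/\pi)^\theta e^{\theta\mathrm D_{1-\theta}(\pi\|q_\lambda)}$. Admissibility for this default therefore says that

$$\mathrm E\sup_\lambda\exp\Big\{\theta m\Big(\mathrm D_{1-\theta}(\pi\,\|\,q_\lambda)-\tilde\pi[\ln(\pi/q_\lambda)]\Big)-\Phi(\theta\lambda)\Big\}\le1 .$$

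Taking $\lambda=\hat\lambda$ and using Jensen's inequality, we get

$$\mathrm E\,\mathrm D_{1-\theta}(\pi\,\|\,q_{\hat\lambda})\le \mathrm E\Big[\tilde\pi[\ln(\pi/q_{\hat\lambda})]+\frac{\Phi(\theta\hat\lambda)}{\theta m}\Big].$$

By optimality, replacing $\hat\lambda$ by $\lambda^\star$ can only increase the right side. ∎

### 5.1 $\ell_1$ Regularization under a Covering Condition

Let $N\ge1$, and let $d$ be a positive integer. We call features with values in $[0,1]$ *$(N,d)$-coverable* if, for every distribution $r$ and every $\gamma\in(0,1]$, they contain a $\gamma$-net in $L_2(r)$ of size at most $N\gamma^{-2d}$. Define

$$\omega(s)=\sqrt{d\ln\big(1+(N/s)^{1/d}\big)},\qquad \bar s=\begin{cases}m&\text{if }d\ge2,\\ m/\ln^4m&\text{if }d=1.\end{cases}$$

The function $\omega$ is decreasing, and

$$\omega(s/a)\le a^{1/(2d)}\omega(s)\quad\text{for }a\ge1. \tag{10}$$

**Lemma 8.** *For $(N,d)$-coverable features, any $l$ differences, and any $s>0$,*

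$$\Pr\big[\|\xi_\sigma-\xi_{\sigma'}\|_\infty\le C\sqrt l\,\omega(s)\big]\ge e^{-s}.$$

The proof is in Appendix A. Combining the lemma with Theorem 5 shows how narrow the box can be.

**Theorem 9.** *There is a universal constant $C$ such that, for $(N,d)$-coverable features and $0<s\le\bar s$, the function*

$$\Phi_s(\lambda)=C\big(\sqrt m\,\omega(s)\|\lambda\|_1+s+\ln^2m\big)$$

*is admissible, and so is $\Phi=\inf_{0<s\le\bar s}\Phi_s$.*

**Proof.** For $l\le m$, put $s_l=\min\{s(l/m)^{1/3},\,l/16\}$ and $t_l=C\sqrt l\,\omega(s_l)$. By Lemma 8, these satisfy the hypothesis of Lemma 2 for the $\ell_\infty$ norm. By (10),

$$t_l\le C\sqrt m\,\omega(s)(l/m)^{1/3}+C\sqrt l\,\omega(l).$$

Let $\mathrm U$ be the indicator of $[-1,1]^n$, so that $\mathrm U^*(\lambda)=\|\lambda\|_1$, and let $b_j=\sum_{l\in\mathcal C(2^j)}t_l$. By Lemma 2 and Theorem 5, the function

$$2\|\lambda\|_1\sum t_l+\sum(s_l+3)$$

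is admissible. Here and below, unmarked sums run over pairs $(j,l)$ with $2^j<m$ and $l\in\mathcal C(2^j)$.

The interval $(2^{-i-1}m,\,2^{-i}m]$ meets at most $i+1$ of the sets $\mathcal C(2^j)$, and contains at most three members of each. Hence there are at most $C\ln^2m$ pairs, and $\sum(l/m)^{1/3}\le C$. The first claim follows once we show that

$$\sum\sqrt l\,\omega(l)\le C\sqrt m\,\omega(s). \tag{11}$$

By (10), $\sqrt l\,\omega(l)$ is non-decreasing in $l$. So the left side of (11) is at most $3\sqrt m\sum_{i\ge0}(i+1)2^{-i/2}\omega(2^{-i}m)$. There are three cases.

- If $d\ge2$, then $\omega(2^{-i}m)\le2^{i/4}\omega(s)$, which gives (11).
- If $d=1$ and $s\le N$, then $\omega(2^{-i}m)^2\le\omega(s)^2+i$ and $\omega(s)^2\ge\ln2$, which again gives (11).
- If $d=1$ and $s>N$, each term on the left of (11) is at most $\sqrt N$. Moreover, $\sqrt N\ln^2m\le\sqrt{Nm/s}\le C\sqrt m\,\omega(s)$.

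For the second claim, note that $\min_{1\le i\le m}\Phi_{i\bar s/m}+\ln m$ is admissible. Rounding $s$ up to this grid adds at most one to $s$ and does not increase $\omega(s)$. It remains to enlarge $C$. ∎

With $\Phi_s$, the estimator of Theorem 7 is ordinary $\ell_1$-regularized maxent with parameter $\beta=C\omega(s)/\sqrt m$, whatever the value of $\theta$. In the next two corollaries, $\bar p$ and $\hat p$ are built from $\Phi=\inf_s\Phi_s$, so they depend on neither $B$ nor $\delta$.

### 5.2 Binary Features of Bounded VC-Dimension

**Corollary 10.** *Assume that the features are binary with VC-dimension at most $d$. Let $B\ge1$ be such that $\varepsilon=\varepsilon_d(B,m)$ is at most $1$, or at most $\ln^{-4}m$ if $d=1$. Then, for every $\pi$, $q_0$ and $\|\lambda^\star\|_1\le B$:*

*(a) $\mathrm E\,\mathrm L_\pi(\bar p)\le\mathrm L_\pi(\lambda^\star)+C\varepsilon$.*

*(b) With probability at least $1-\delta$,*

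$$\mathrm L_\pi(\hat p)\le\mathrm L_\pi(\lambda^\star)+C\varepsilon+\frac{12(B+\ln m)\ln(1/\delta)}m .$$

*(c) The $\ell_1$-regularized maxent solution with $\beta=C\varepsilon/B$ satisfies*

$$\mathrm E\,\mathrm{Hel}^2(\pi,q_{\hat\lambda})\le\mathrm D(\pi\,\|\,q_{\lambda^\star})+C\varepsilon.$$

**Proof.** Haussler (1995) showed that a subset of such a class that is $\gamma^2$-separated in $L_1(r)$ has at most $e(d+1)(2e/\gamma^2)^d$ members. For binary features, the $L_1$ distance is the squared $L_2$ distance. The features are therefore $(30^d,d)$-coverable, and $\omega(s)\le\sqrt{30d}\,s^{-1/(2d)}$.

Take $s=m\varepsilon\le\bar s$. Then $s\ge(B^2m)^{d/(2d+1)}\ge m^{1/3}$, so $B\omega(s)/\sqrt m\le\sqrt{30}\,\varepsilon$ and $\ln^2m\le Cs$. Thus

$$\Phi(\lambda)\le\Phi_s(\lambda)\le Cm\varepsilon\,(1+\|\lambda\|_1/B).$$

Theorem 6 gives (a) and (b). Theorem 7, applied to the rightmost function with $\theta=1/2$, gives (c). ∎

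### 5.3 Threshold Features and Finite Feature Sets

A threshold feature indicates whether a given variable exceeds a given value. For $k$ variables, put $y=B\sqrt m$ and

$$\varepsilon^{\mathrm{thr}}_k(B,m)=\begin{cases}B\sqrt{\ln(ek/y)/m}&\text{if }y\le k,\\ (kB^2/m^2)^{1/3}&\text{if }y\ge k.\end{cases}$$

**Corollary 11.** *Assume that the features are thresholds on $k$ variables, or are any $k$ functions with values in $[0,1]$. Let $B\ge1$ and $\varepsilon=\varepsilon^{\mathrm{thr}}_k(B,m)\le\ln^{-4}m$. Then conclusions (a)–(c) of Corollary 10 hold.*

**Proof.** The thresholds of one variable are nested, so they contain a $\gamma$-net of size at most $1+\gamma^{-2}$. In both cases, therefore, the features are $(2k,1)$-coverable, and $\omega(s)^2=\ln(1+2k/s)$. Take $s=y$ if $y\le k$, and $s=(ky^2)^{1/3}$ otherwise. Then $m^{1/3}\le s\le m\varepsilon$ and $B\omega(s)/\sqrt m\le C\varepsilon$. Conclude as in Corollary 10. ∎

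## 6. Lower Bounds

We now show that the rates of Section 5 are optimal, that leaving the Gibbs family is necessary, and that soft discrepancy is nearly tight for each feature set separately.

### 6.1 Arbitrary Estimators

**Theorem 12.** *Let $B\ge1$, and consider either of the following cases:*

*(a) binary features of VC-dimension at most $d\le m$, with $\varepsilon=\varepsilon_d(B,m)\le1$;*

*(b) threshold features on $k$ variables, with $\varepsilon=\varepsilon_k^{\mathrm{thr}}(B,m)\le1$.*

*There is a sample space with such features and a uniform default on which every estimator $p$ has, for some target $\pi=q_{\lambda^\star}$ with $\|\lambda^\star\|_1\le B$,*

$$\mathrm E\,\mathrm L_\pi(p)-\mathrm L_\pi(\lambda^\star)\ \ge\ \mathrm E\,\mathrm{Hel}^2(\pi,p)\ \ge\ c\,\varepsilon .$$

The proof is in Appendix B. Together with Corollaries 10 and 11, the theorem determines the minimax excess loss up to universal constants in the stated ranges. The hard targets are Gibbs distributions, so allowing arbitrary targets costs only a constant factor.

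### 6.2 Estimators That Return a Gibbs Distribution

The next result parallels the lower bound of Hazan, Koren, and Levy (2014) for proper logistic regression. Its features are thresholds on two variables and have VC-dimension one.

**Theorem 13.** *Let $\mathcal X=\{0,1\}^2$, $\mathbf f(x)=x$ and $B>0$. There is a default $q_0$ such that every estimator $\hat\lambda\in\mathbb R^2$ has, for some $\pi$,*

$$\mathrm E\,\mathrm L_\pi(\hat\lambda)-\min_{\|\lambda^\star\|_1\le B}\mathrm L_\pi(\lambda^\star)\ge\frac{B^2}{32(B+\ln(2m))\sqrt m}-\frac1m .$$

**Proof.** Put $\tau=e^{-B}/m$, $A=\ln(2/\tau)=B+\ln(2m)$ and $\eta=B/(8A\sqrt m)\le1/8$. Let $q_0$ give mass $\tau/2$ to each of $10$ and $01$, and $(1-\tau)/2$ to each of $00$ and $11$. Let $\pi_\pm$ give mass $(1\pm\eta)/2$ to $10$ and the rest to $01$. With $\mu=(\lambda_1-\lambda_2)/2$ and $\nu=(\lambda_1+\lambda_2)/2$,

$$\mathrm L_{\pi_\pm}(\lambda)-\mathrm L_{\pi_\pm}(0)=\ln\big((1-\tau)\cosh\nu+\tau\cosh\mu\big)\mp\eta\mu\ \ge\ (|\mu|-A)_+\mp\eta\mu .$$

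At $\lambda^\star=\pm(B/2,-B/2)$, the left side is at most $1/m-\eta B/2$.

Let $P_\pm$ be the laws of the sample. Since $\mathrm D(\pi_+\|\pi_-)\le4\eta^2$, Pinsker's inequality bounds their total variation distance by $2\eta\sqrt m$. The average of $\mathrm E[\mathrm L_{\pi_\pm}(\hat\lambda)-\mathrm L_{\pi_\pm}(0)]$ over the two signs is thus at least

$$\sum_z\Big[\frac{P_+(z)+P_-(z)}2\big(|\hat\mu(z)|-A\big)_+-\eta\,\frac{|P_+(z)-P_-(z)|}2\,|\hat\mu(z)|\Big]\ge-2A\eta^2\sqrt m=-\frac{\eta B}4 .$$

For one of the signs, the excess loss is therefore at least $\eta B/4-1/m$. ∎

### 6.3 Arbitrary Feature Sets

Fix any features. Let $\Lambda$ be a compact, convex, symmetric set of weights such that $|\lambda\cdot\mathbf f(x)|\le1$ for all $\lambda\in\Lambda$ and all $x$. For the potential $\mathrm U(u)=\max_{\lambda\in\Lambda}\lambda\cdot u$, the soft discrepancy $\Gamma_l$ does not depend on $b$. Let

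$$V_l=\sup_{q_0}\ \ln\sum_{z\in\mathcal X^l}\max_{\lambda\in\Lambda}q_\lambda(z).$$

This is the optimal regret for sequential prediction against $\Lambda$ (Shtarkov, 1987), under the least favorable default.

**Theorem 14.** *For all such $\mathbf f$ and $\Lambda$,*

$$V_m\le\sum_{j:\,2^j<m}\Gamma_{2^j}\qquad\text{and}\qquad\Gamma_m\le C\sum_{l\in\mathcal C(m)}(V_l+1).$$

The first inequality is Theorem 5, and the second is proved in Appendix C. Both sequences are non-decreasing, so $V_m+1$ and $\Gamma_m+1$ agree within a factor $C\ln m$. Moreover, a bound $Al^a$ on either sequence, with $A\ge1$ and $a>0$, transfers to the other with a constant depending only on $a$.

## 7. Conclusion and Future Research Directions

We have shown that the cost of competing with Gibbs distributions is controlled by the fraction of splits that balance the features, and this fraction may be exponentially small. The resulting guarantee covers all symmetric convex potentials, and it gives the minimax rates for VC classes and threshold features.

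It would be useful to have a version of soft discrepancy that adapts to the target, in particular to the feature variances. We have also not determined whether the sum over scales in Theorem 14 can be removed, or whether the restriction $\varepsilon\le\ln^{-4}m$ is needed when $d=1$.

## Appendix A. Proof of Lemma 8

*Rounding one variable.* Suppose that $\Pr[|Y|\ge v]\le2e^{-v^2/2}$ for all $v>0$. For $a>0$, let $\tau(a)=\sqrt{2\ln(1+16/a^2)}$, and let $W$ be $Y/(2\tau(a))$ rounded to a nearest integer. If $|W|\ge k\ge1$, then $|Y|\ge\sqrt k\,\tau(a)$. Hence

$$\mathrm E|W|\le\sum_{k\ge1}2e^{-k\tau(a)^2/2}=a^2/8.$$

Comparing $W$ with the distribution on the integers proportional to $e^{-\alpha|k|}$ bounds its entropy:

$$\mathrm H(W)\le\alpha\,\mathrm E|W|+\ln\Big(1+\frac2{e^\alpha-1}\Big)\le\frac{\alpha a^2}8+\frac2\alpha .$$

Taking $\alpha=4/a$ gives $\mathrm H(W)\le a$.

*Chaining.* Write $\Delta_i=\mathbf f(y_i')-\mathbf f(y_i)$, and let $r$ be the empirical distribution of these $2l$ points. For a function $g$, put

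$$Y_g=\frac1{2\sqrt l}\sum_i\sigma_i\big(g(y_i')-g(y_i)\big).$$

The squared coefficients sum to at most $r[g^2]$. By Hoeffding's inequality, $Y_g/\gamma$ has the tail bound above whenever $r[g^2]\le\gamma^2$.

Let $F_0=\{0\}$. For $i\ge1$, let $F_i$ be a $2^{-i}$-net of the features of size at most $N4^{di}$. There are finitely many features, so we can stop at a level where each agrees with a net point on the support of $r$. Link each member of $F_i$ to a nearest member of $F_{i-1}$. The difference $g$ along such a link has norm at most $2^{1-i}$. On the support of $r$, each feature is a sum of one link from each level.

Let $i_0$ be the largest integer $i\ge0$ with $N4^{di}\le s$, or zero if there is none. Put

$$a_i=\frac{s\,2^{-|i-i_0|/2}}{6N4^{di}} .$$

For each link $g$ at level $i$, round $2^{i-1}Y_g$ as above with $a=a_i$. The vector of all rounded values has entropy at most $\sum_iN4^{di}a_i\le s$. By Jensen's inequality, two independent copies of it coincide with probability at least $e^{-s}$. When they coincide,

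$$\|\xi_\sigma-\xi_{\sigma'}\|_\infty\le8\sqrt l\,\sum_{i\ge1}2^{-i}\tau(a_i).$$

*Summing the levels.* Let $A=\max\{1,N/s\}$, so that $1/a_i\le6A\,4^{d(i-i_0)}2^{|i-i_0|/2}$. For $i\ge i_0$, this gives $\tau(a_i)\le C\sqrt{d(i-i_0+1)+\ln A}$. Levels $i<i_0$ occur only when $A=1$, and there $\tau(a_i)\le C/a_i\le C2^{-3(i_0-i)/2}$. The sum is therefore at most $C2^{-i_0}\sqrt{d+\ln A}$.

If $s\ge N$, then $2^{-i_0}\le2(N/s)^{1/(2d)}$ and $\omega(s)^2\ge d(N/s)^{1/d}\ln2$. If $s<N$, then $\omega(s)^2\ge\max\{d\ln2,\ln A\}$. In both cases the sum is at most $C\omega(s)$. ∎

## Appendix B. Proof of Theorem 12

We first apply Fano's method to a general orthogonal system.

**Lemma 15.** *Let $t\ge1$ and $L\ge2^8$ be integers, and let $\tau\ge2^{-9}/t$. Suppose that $\varphi_1,\dots,\varphi_{tL}:\mathcal X\to\{-1,0,1\}$ are orthogonal with mean zero under $q_0$, and that each has the form $\lambda\cdot\mathbf f$ with $\|\lambda\|_1\le4$. Suppose also that $q_0[\varphi_i^2]=\tau$ for all $i$, and $\sum_i\varphi_i(x)^2=\tau tL$ for all $x$. Then every estimator $p$ has, for some $\pi=q_\lambda$ with $\|\lambda\|_1\le B$,*

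$$\mathrm E\,\mathrm{Hel}^2(\pi,p)\ge c\min\Big\{1,\ \frac{t\ln L}m,\ \frac{B^2\tau}t\Big\}.$$

**Proof.** Let $v$ be a sufficiently small universal constant times the minimum, and put $a=\sqrt{v/(\tau t)}$. Divide the functions into $t$ blocks of size $L$. Choose a function and a sign from each block, and let $g$ be $a$ times the signed sum. Its weight vector has norm at most $4at\le B$. Also $q_0[g]=0$ and $q_0[g^2]=v$. Write $q_g\propto q_0e^g$, and let $\|\cdot\|$ be the norm of $L_2(q_0)$.

Make the choices uniformly at random. For fixed $x$, the variable $g(x)/\sqrt v$ is a sum of independent symmetric variables bounded by $2^{9/2}$, with total variance one. Thus $\mathrm E\,e^{|g(x)|/\sqrt v}\le C$. By Markov's inequality, at least half of the $(2L)^t$ choices satisfy $q_0[g^4e^{4|g|}]\le Cv^2$. Call these choices good.

For a good choice, Taylor's theorem gives $\|e^{\alpha g}-1-\alpha g\|\le Cv$ for $0\le\alpha\le2$. Hence $1\le q_0[e^g]\le1+Cv$ and $q_0[e^{2g}]\le1+Cv$. It follows that

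$$\mathrm D(q_g\,\|\,q_0)\le\ln q_0[(q_g/q_0)^2]\le Cv,\qquad\big\|\sqrt{q_g/q_0}-1-g/2\big\|\le Cv. \tag{12}$$

At most $2^t(2L)^{t/2}$ choices differ from a given choice in fewer than $t/2$ blocks. We can therefore select greedily at least $\frac12(L/2)^{t/2}\ge L^{t/4}$ good choices, any two of which differ in at least $t/2$ blocks. By orthogonality, any two of them satisfy $\|g-g'\|^2\ge v$. By (12), their Hellinger distance is at least $\sqrt v/2-Cv\ge\sqrt v/4$.

By Fano's inequality, any rule for identifying a uniformly random member of this set from $m$ samples errs with probability at least

$$1-\frac{Cmv+\ln2}{(t/4)\ln L}\ge\frac14 .$$

Apply this to the rule that picks the member nearest to $p$. Whenever it errs, $\mathrm{Hel}^2(\pi,p)\ge v/64$. ∎

**Proof of Theorem 12(a).** Let $t^*=(B^2m/d)^{d/(2d+1)}\ge1$. Choose powers of two $t\in(t^*/2,t^*]$ and $Q\in[2^9t^{1/d},2^{10}t^{1/d})$. Let $\mathcal X=\mathbb F_Q^{d-1}\times\mathbb F_Q$, with features

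$$f_{a,b}(u,w)=\mathbf 1\{w=a\cdot u+b\},\qquad a\in\mathbb F_Q^{d-1},\ b\in\mathbb F_Q .$$

We check that the VC-dimension is at most $d$. Any $d+1$ points admit a relation $\sum_i\alpha_i(u_i,1)=0$ with some $\alpha_{i_0}\ne0$. The sum $\sum_i\alpha_i(w_i-a\cdot u_i-b)$ is then independent of $(a,b)$. It is zero if some feature selects all the points, and nonzero if some feature selects all but point $i_0$. So the points are not shattered.

Partition $\mathbb F_Q$ into pairs $\{b,b'\}$, and take the $Q^d/2$ functions $f_{a,b}-f_{a,b'}$. They have mean zero. Those with the same $a$ have disjoint supports covering $\mathcal X$, and those with different $a$ are pairwise independent. Lemma 15 thus applies with $\tau=2/Q$ and $L=Q^d/(2t)\ge2^{8d}$. Finally,

$$\frac{t\ln L}m\ge\frac{c\,dt^*}m,\qquad\frac{B^2\tau}t\ge cB^2(t^*)^{-1-1/d}=\frac{c\,dt^*}m,\qquad\frac{dt^*}m\ge\varepsilon_d(B,m).\qquad∎$$

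**Proof of Theorem 12(b).** Recall that $y=B\sqrt m$. Let $t^*=y/\sqrt{\ln(ek/y)}$ if $y\le k$, and $t^*=(ky^2)^{1/3}$ otherwise. In the first case $t^*=B^2/\varepsilon\ge1$, and in the second $t^*\ge k$.

Choose powers of two $t\in(t^*/2,t^*]$ and $k'\in(k/2,k]$, and put $Q=2^9\max\{1,t/k'\}$. Let $\mathcal X=\{1,\dots,Q\}^{k}$, with the coordinates as variables. Take the functions

$$\mathbf 1\{x_j=2i-1\}-\mathbf 1\{x_j=2i\},\qquad j\le k',\ i\le Q/2.$$

Each is a combination of thresholds with total weight at most four. Lemma 15 applies with $\tau=2/Q$ and $L=2^8\max\{1,k'/t\}$. It gives the lower bound

$$c\min\Big\{1,\ \frac{t^*\ln(e+k/t^*)}m,\ \frac{B^2\min\{1,k/t^*\}}{t^*}\Big\}.$$

In both cases this is at least $c\,\varepsilon$. ∎

## Appendix C. Proof of Theorem 14

The argument follows the link between small-ball probabilities and metric entropy found by Kuelbs and Li (1993). For a compact symmetric convex set $K$, write $|w|_K=\max_{u\in K}u\cdot w$.

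We use the duality theorem of Artstein, Milman, and Szarek (2004), applied in the span of $K$: *if $K$ is covered by $M$ Euclidean balls of radius $\rho$, then the Euclidean unit ball is covered by $M^C$ balls of radius $C\rho$ in $|\cdot|_K$.*

Fix differences $\Delta_i=\mathbf f(y_i')-\mathbf f(y_i)$ for $i\le l$, and put $s=V_l+1$. Regard the $2l$ points as distinct, and let $q_0$ be uniform on them. Merging copies of a point does not change the sum in the definition of $V_l$, so that sum is at most $e^s$ for this $q_0$.

Let $K\subseteq[-2,2]^{2l}$ be the set of vectors of values of $\lambda\cdot\mathbf f-q_0[\lambda\cdot\mathbf f]$ for $\lambda\in\Lambda$. For $u\in K$, write $q_u\propto q_0e^u$. Let $\bar\sigma$ equal $\sigma_i$ at $y_i'$ and $-\sigma_i$ at $y_i$. Its entries sum to zero, so

$$\mathrm U(\xi_\sigma-\xi_{\sigma'})=|\bar\sigma-\bar\sigma'|_K.$$

*Covering $K$.* The functions $\ln(q_u/q_0)$ are bounded by four, and the vectors $u$ are centered. Hence $\mathrm{Hel}^2(q_u,q_{u'})\ge c\|u-u'\|_2^2/l$. On sequences of length $l$, this gives

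$$\sum_z\sqrt{q_u(z)q_{u'}(z)}\le e^{-c\|u-u'\|_2^2}.$$

Suppose that $K$ contained $M=\lceil3e^s\rceil$ points at mutual distance at least $C\sqrt s$. Each of these sums would then be at most $1/M$. Nonnegative numbers satisfy $\max_ip_i\ge\sum_ip_i-\sum_{i<j}\sqrt{p_ip_j}$, so we would have $\sum_z\max_uq_u(z)\ge M/2>e^s$, a contradiction.

Thus $K$ is covered by at most $3e^s$ Euclidean balls of radius $C\sqrt s$. By duality, the Euclidean ball of radius $\sqrt{8s}$ is covered by $e^{Cs}$ balls of radius $Cs$ in $|\cdot|_K$.

*Locating $\bar\sigma$.* Draw $l$ points from $q_0$, and let $\nu$ be the vector of counts. Since $e^x\le1+x+2x^2$ on $[-2,2]$, the log likelihood ratio of $q_u$ to $q_0$ is at least $u\cdot\nu-\|u\|_2^2$. Jensen's inequality gives

$$\mathrm E\max_{u\in K}\big(u\cdot\nu-\|u\|_2^2\big)\le s.$$

Let $\sigma_i$ be the sign of $\nu(y_i')-\nu(y_i)$, with ties broken at random. By symmetry, $\sigma$ is uniform and $\mathrm E[\nu\mid\sigma]=\frac12\mathbf 1+a\bar\sigma$, where

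$$a=\tfrac12\mathrm E|\nu(y_1')-\nu(y_1)|\ge\tfrac12\Pr[\nu(y_1')+\nu(y_1)=1]\ge\tfrac1{2e}.$$

Conditioning on $\sigma$ and using the minimax theorem, we obtain

$$s\ge\mathrm E\max_{u\in K}\big(a\,u\cdot\bar\sigma-\|u\|_2^2\big)=\mathrm E\min_w\big(|a\bar\sigma-w|_K+\|w\|_2^2/4\big).$$

By Markov's inequality, with probability at least $1/2$, the vector $a\bar\sigma$ is within $|\cdot|_K$-distance $2s$ of the Euclidean ball of radius $\sqrt{8s}$.

*Conclusion.* By the two preceding steps, some $|\cdot|_K$-ball of radius $Cs$ contains $\bar\sigma$ with probability at least $e^{-Cs}/2$. Therefore, for a universal constant $C_1$,

$$\Pr[\mathrm U(\xi_\sigma-\xi_{\sigma'})\le Cs]\ge e^{-C_1s}.$$

If $C_1s>l/16$, then $\mathrm U(\xi_\sigma-\xi_{\sigma'})\le4l\le Cs$ always holds. In either case, Lemma 2 applies to the seminorm $\mathrm U$ with

$$t_l=C(V_l+1),\qquad s_l=\min\{C_1(V_l+1),\,l/16\}.$$

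It yields $\Gamma_m\le\sum_{l\in\mathcal C(m)}(2t_l+s_l+3)$, which proves the theorem. ∎
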